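\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\caH}{\mathcal{H}}
\newcommand{\caN}{\mathcal{N}}
\newcommand{\caR}{\mathcal{R}}
\newcommand{\caX}{\mathcal{X}}
\newcommand{\reg}{\varphi_\lambda}
\newcommand{\rem}{\psi_\lambda}
\newcommand{\ql}{q_\lambda}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Bias}{\mathbf{Bias}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\norm}[1]{\lVert #1\rVert}
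\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Generalization Error Curves for Spectral Algorithms under Power-law Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalization error curve records how the risk of a kernel method depends on the regression function, the noise and the regularization.
Li, Gan, Shi and Lin determined this curve for analytic spectral algorithms up to a factor $1+o_{\bbP}(1)$.
We give a short real-variable proof of their theorem.
The variance follows from the min-max principle, and the bias from one integration by parts and a second moment.
Beyond textbook facts, the only input is the matrix Bernstein inequality.
The proof needs two derivatives of the filter in place of analyticity, uses no source condition, and covers a wider range of regularization parameters.
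A separate short argument removes the logarithm from the lower bound in the interpolating regime.
\end{abstract}

\section{Introduction}

Through the neural tangent kernel~\cite{JGH}, questions about wide neural networks trained by gradient descent become questions about kernel regression.
Many of them, such as whether overfitting is harmful or whether a method can exploit extra smoothness, concern one regression function and one regularization level.
Minimax rates cannot settle these questions.
One needs the error itself as a function of the regularization parameter, which is called the \emph{generalization error curve}.

For kernel ridge regression (KRR), the curve was predicted in~\cite{BCP,CLKZ}, and its order was established in~\cite{LZL23}.
Li, Gan, Shi and Lin~\cite{LGSL} then obtained the exact constant for all analytic spectral algorithms, a class that contains gradient descent.
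When the eigenvalues of the kernel decay like $j^{-\beta}$ and $\lambda=\Omega(n^{-\theta})$ with $\theta<\beta$, they proved
\[
\E\left[\norm{\hat f_\lambda-f^*}_{L^2}^2 \,\middle|\, X\right]
=(1+o_{\bbP}(1))\left(\caR_\varphi^2(\lambda;f^*)+\frac{\sigma^2}{n}\caN_{2,\varphi}(\lambda)\right),
\]
with the deterministic terms given in \eqref{eq:terms} below.
For $\lambda=O(n^{-\beta})$, they proved a lower bound of order $\sigma^2(\ln n)^{-4}$.

Two obstacles shape their proof.
The empirical and population covariance operators do not commute, which they handle by integrating resolvents along a contour depending on $\lambda$.
Also, $f^*$ may be unbounded, which they handle by truncation and by embedding theorems for interpolation spaces.

In this paper, we prove the whole theorem without these tools.
The variance is, up to a negligible error, a sum over the empirical eigenvalues, so no eigenvectors have to be compared.
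For the bias, an exact identity writes the random part as an integral of centered sample means of the spectral tails of $f^*$.
Second moments suffice to bound these means.
Since the tails tend to zero in $L^2$, the random part of the bias is negligible next to the noise, whatever the smoothness of $f^*$.

\subsection{Related works}

\paragraph{Exact error curves}
The closest work is~\cite{LGSL}.
The theorem is theirs, and we keep their bias-variance decomposition, their regular RKHS condition and their use of the Bernstein inequality, reproving what we need.
Their contour argument is also used in the later works~\cite{LZLL,LLXH,CCL}.
Cheng~\cite{Cheng} obtains deterministic equivalents for analytic filters at smaller regularization, again through Cauchy's formula.
That work assumes independent sub-Gaussian coordinates or convex concentration of the features, which are not available here.
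It cites a paper~\cite{Lip} whose title announces a risk equivalence for Lipschitz filters.
We have not had access to the text of~\cite{Lip}.
We therefore cannot compare our proof with it, and we claim no priority for relaxing the hypotheses of~\cite{LGSL}.

\paragraph{Perturbation of operator functions}
Expressing $g(A)-g(B)$ through divided differences of $g$ is the basis of the double operator integrals of Daletskii--Krein and Birman--Solomyak; see~\cite{BS,AP}.
Our bias identity is an elementary instance of that idea, and uses no result of the theory.
Kim, Fu, Bartlett, Lee and Wu~\cite{KFBLW} measure the variation of a filter relative to the ridge filter, as we do.
They combine this with Schur multipliers to bound the risk up to constants under sub-Gaussian designs.
The relative eigenvalue bound in our variance estimate is a classical consequence of the min-max principle; see~\cite{BaSh} for related bounds in kernel regression.

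\paragraph{Kernel interpolation}
Lower bounds of constant order are known for Laplace, Sobolev and certain dot-product kernels~\cite{RZ,Buch,HHLS}.
For general kernels with power-law eigenvalues, the bounds in~\cite{LZL24,LGSL,Yang} lose a factor $n^{\ep}$ or a power of $\ln n$.
We borrow from~\cite{LZL24,LGSL} the use of the monotonicity of the variance in $\lambda$.

\section{Preliminaries}

\subsection{Reproducing kernel Hilbert space}

The setting is that of~\cite{LGSL}.
Let $\caX$ be a compact metric space and $\rho$ a distribution on $\caX\times\mathbb{R}$ with $\E y^2<\infty$, whose marginal $\mu$ has support $\caX$.
Write $L^2=L^2(\caX,\mu)$ and $f^*(x)=\E(y\mid x)$.
Let $k$ be a continuous positive definite kernel, real or complex, with $k(x,x)\le\kappa^2$.
Its reproducing kernel Hilbert space (RKHS) is $\caH$, and $k_x\in\caH$ satisfies $\ang{k_x,f}_\caH=f(x)$.

The integral operator $Tf=\int f(x)k_x\dd\mu(x)$ maps $L^2$ into $\caH$.
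By Mercer's theorem, it has eigenvalues $\kappa^2\ge\lambda_1\ge\lambda_2\ge\dots>0$ and $L^2$-orthonormal eigenfunctions $e_j$ such that $(\lambda_j^{1/2}e_j)_{j\ge1}$ is an orthonormal basis of $\caH$.
In particular,
\[
k_x=\sum_j\lambda_j\overline{e_j(x)}\,e_j,
\qquad
\norm{f}_{L^2}^2=\ang{f,Tf}_\caH\quad\text{for } f\in\caH .
\]
Let $\Phi(t)=\#\{j:\lambda_j\ge t\}$.
The next two assumptions are those of~\cite{LGSL}.

\begin{assumption}[Eigenvalue decay]\label{as:eig}
For some $\beta>1$ and $c_{\mathrm{eig}},C_{\mathrm{eig}}>0$, we have $c_{\mathrm{eig}}j^{-\beta}\le\lambda_j\le C_{\mathrm{eig}}j^{-\beta}$ for all $j\ge1$.
\end{assumption}

It follows that $\lfloor(c_{\mathrm{eig}}/t)^{1/\beta}\rfloor\le\Phi(t)\le(C_{\mathrm{eig}}/t)^{1/\beta}$ for all $t>0$.

\begin{assumption}[Regular RKHS]\label{as:reg}
For some $M>0$, we have $\sum_{j:\lambda_j\ge t}\abs{e_j(x)}^2\le M\Phi(t)$ for all $x\in\caX$ and $t>0$.
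\end{assumption}

\subsection{Spectral algorithm}

Let $(x_i,y_i)_{i=1}^n$ be i.i.d.\ with law $\rho$, let $X=(x_1,\dots,x_n)$, and put
\begin{equation}\label{eq:TX}
T_Xf=\frac1n\sum_{i=1}^nf(x_i)k_{x_i}.
\end{equation}
On $\caH$, this is a positive operator of finite rank with norm at most $\kappa^2$.
For a fixed $f\in L^2$, the same formula defines a random element of $\caH$ almost surely, and $\E\,T_Xf=Tf$.

\begin{definition}[Filter functions]\label{def:filter}
Given functions $\reg:[0,\kappa^2]\to[0,\infty)$, $\lambda\in(0,1)$, write
\[
\ql(z)=z\reg(z),\qquad \rem(z)=1-\ql(z).
\]
We call $\reg$ a filter function if $\ql(z)$ is nonincreasing in $\lambda$ and there are $E,F_1>0$ such that, for all $z$ and $\lambda$,
\begin{equation}\label{eq:filter}
(z+\lambda)\reg(z)\le E,\qquad z\rem(z)\le F_1\lambda .
\end{equation}
\end{definition}

These properties are part of the definition in~\cite{LGSL}, whose other requirements we do not need.
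The associated spectral algorithm~\cite{BPR} is
\[
\hat f_\lambda=\reg(T_X)\,\frac1n\sum_{i=1}^ny_ik_{x_i}.
\]
KRR corresponds to $\rem^{\mathrm{KR}}(z)=\lambda/(z+\lambda)$.
We ask that the first two derivatives of $\rem$ be no larger, up to a constant, than those of $\rem^{\mathrm{KR}}$.

\begin{assumption}[Smooth filter function]\label{as:filter}
Each $\rem$ belongs to $C^2[0,\kappa^2]$, and there is a constant $K$ such that, for all $z$ and $\lambda$,
\[
\abs{\rem^{(p)}(z)}\le K\,\abs{(\rem^{\mathrm{KR}})^{(p)}(z)}=K\,\frac{p!\,\lambda}{(z+\lambda)^{p+1}},\qquad p=1,2.
\]
\end{assumption}

Direct differentiation verifies this for iterated ridge, $\rem=(\rem^{\mathrm{KR}})^r$ with $r\ge1$, and for gradient flow, $\rem(z)=e^{-z/\lambda}$.
It does so also for $r$ steps of gradient descent with step size $\eta\le1/(2\kappa^2)$, where $\rem(z)=(1-\eta z)^r$ and $\lambda=1/(\eta r)$.
More generally, it follows from the analyticity assumption of~\cite{LGSL}, of which we need only condition (C2).

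\begin{proposition}\label{prop:analytic}
Suppose that each $\rem$ extends analytically to a neighborhood of
\[
D_\lambda=\{\zeta:\Re\zeta\le\kappa^2,\ \abs{\Im\zeta}\le\Re\zeta+\lambda/2\}
\cup\{\zeta:\Re\zeta\ge\kappa^2,\ \abs{\zeta-\kappa^2}\le\kappa^2+\lambda/2\},
\]
and that $\abs{(\zeta+\lambda)\rem(\zeta)}\le\tilde F\lambda$ on $D_\lambda$.
Then Assumption~\ref{as:filter} holds with $K=64\tilde F/3$.
\end{proposition}

\begin{proof}
Let $z\in[0,\kappa^2]$, $r=(z+\lambda)/4$ and $\abs{\zeta-z}\le r$.
If $\Re\zeta\le\kappa^2$, then $\abs{\Im\zeta}\le r\le z-r+\lambda/2\le\Re\zeta+\lambda/2$.
Otherwise $\abs{\zeta-\kappa^2}\le r\le\kappa^2+\lambda/2$.
So this disc lies in $D_\lambda$, and on it $\abs{\zeta+\lambda}\ge3r$.
Cauchy's estimate gives $\abs{\rem^{(p)}(z)}\le p!\,\tilde F\lambda/(3r^{p+1})$.
\end{proof}

\subsection{Notations}

We write $T_\lambda=T+\lambda$ and $T_{X\lambda}=T_X+\lambda$.
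Traces, operator norms, the order $\preceq$ and functions of $T_X$ refer to $\caH$.
We write $\xi_n=o_{\bbP}(a_n)$ if $\xi_n/a_n\to0$ in probability.
We write $\xi_n=\Omega_{\bbP}(a_n)$ if for each $\ep>0$ there is $c>0$ with $\bbP(\xi_n\ge ca_n)\ge1-\ep$ for all large $n$.
As in~\cite{LGSL}, the distribution, the kernel and the family of filters are fixed as $n\to\infty$.

\section{Main results}

\subsection{More assumptions}

\begin{assumption}[Noise]\label{as:noise}
$\E[(y-f^*(x))^2\mid x]=\sigma^2>0$ for $\mu$-almost every $x$.
\end{assumption}

\begin{assumption}[Regression function]\label{as:f}
$f^*$ belongs to $[\caH]^0$, the closed span of $(e_j)_{j\ge1}$ in $L^2$.
We write $f^*=\sum_jf_je_j$.
\end{assumption}

Assumption~\ref{as:noise} is unchanged from~\cite{LGSL}.
Their source condition contains Assumption~\ref{as:f} and adds bounds on the decay of $(f_j)$.

\subsection{Main theorem}

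The deterministic bias and the effective dimension are
\begin{equation}\label{eq:terms}
\caR_\varphi^2(\lambda;f^*)=\norm{f^*-\ql(T)f^*}_{L^2}^2=\sum_j\rem(\lambda_j)^2\abs{f_j}^2,
\qquad
\caN_{2,\varphi}(\lambda)=\sum_j\ql(\lambda_j)^2 .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:eig}--\ref{as:f} hold, and let $\lambda=\lambda(n)\to0$.
\begin{enumerate}[(a)]
\item If
\begin{equation}\label{eq:range}
\lambda^{-1/\beta}\ln\lambda^{-1}=o(n),
\end{equation}
and in particular if $\lambda=\Omega(n^{-\theta})$ for some $\theta<\beta$, then
\[
\E\left[\norm{\hat f_\lambda-f^*}_{L^2}^2\,\middle|\,X\right]
=(1+o_{\bbP}(1))\left(\caR_\varphi^2(\lambda;f^*)+\frac{\sigma^2}{n}\caN_{2,\varphi}(\lambda)\right).
\]
\item If $\lambda=O(n^{-\beta})$, then
\[
\E\left[\norm{\hat f_\lambda-f^*}_{L^2}^2\,\middle|\,X\right]=\Omega_{\bbP}\left(\sigma^2(\ln n)^{-2}\right).
\]
\end{enumerate}
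\end{theorem}

By Proposition~\ref{prop:analytic}, the hypotheses of \cite[Theorem~3.1]{LGSL} imply ours.
Both parts of that theorem therefore follow from Theorem~\ref{thm:main}.

\subsection{Discussion}

\paragraph{Comparison of the proofs}
The two proofs share the bias-variance decomposition, the bounds on the effective dimension, one application of the matrix Bernstein inequality, and the monotonicity argument.
The remaining steps compare as follows.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.21\linewidth}p{0.45\linewidth}p{0.27\linewidth}@{}}
\hline
Step & In~\cite{LGSL} & Here\\
\hline
Variance & A contour integral, resolvent bounds along the contour, Hoeffding's inequality & The min-max principle\\
Bias: comparing $T_X$ with $T$ & Two further contour integrals & One integration by parts\\
Bias: sampling of $f^*$ & A vector Bernstein inequality, $L^\infty$ and $L^q$ embedding theorems, truncation & The variance of a sample mean\\
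Case distinctions & Smoothness above or below $1/\beta$, and above or below $2$; two ranges of $\lambda$ & None\\
\hline
\end{tabular}
\end{center}

\paragraph{The source condition}
The bound in~\cite{LGSL} on the random part of the bias contains logarithms, which come from the contour and from the operator norm of the sampling error.
The source condition supplies a power of $\lambda$ that absorbs them.
We apply $T_X-T$ only to deterministic functions, and we integrate against a probability measure.
No logarithm appears, so it is enough that the tails of $f^*$ tend to zero.

\paragraph{Interpolating regime}
Part (b) is an immediate consequence of the variance estimate behind part (a).
A direct argument gives more.
It is not needed for Theorem~\ref{thm:main}, so we give it in Appendix~\ref{app:const}.

\begin{proposition}\label{prop:const}
Let Assumptions~\ref{as:eig}, \ref{as:reg} and~\ref{as:noise} hold, and let $\reg$ be any filter function.
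If $\lambda=O(n^{-\beta})$, then $\E[\norm{\hat f_\lambda-f^*}_{L^2}^2\mid X]=\Omega_{\bbP}(\sigma^2)$.
\end{proposition}

\section{Proof}

\subsection{Proof sketch}

Put $\epsilon_i=y_i-f^*(x_i)$ and $\tilde f_\lambda=\reg(T_X)T_Xf^*$, with $T_Xf^*$ as in \eqref{eq:TX}.
Then $\hat f_\lambda=\tilde f_\lambda+\frac1n\sum_i\epsilon_i\reg(T_X)k_{x_i}$.
Given $X$, the $\epsilon_i$ are independent and centered with variance $\sigma^2$.
Expanding the square gives
\begin{equation}\label{eq:bv}
\E\left[\norm{\hat f_\lambda-f^*}_{L^2}^2\,\middle|\,X\right]=\Bias^2(\lambda)+\Var(\lambda),
\end{equation}
where $\Bias(\lambda)=\norm{\tilde f_\lambda-f^*}_{L^2}$ and
\[
\Var(\lambda)=\frac{\sigma^2}{n^2}\sum_{i=1}^n\norm{\reg(T_X)k_{x_i}}_{L^2}^2=\frac{\sigma^2}{n}\Tr(TG_\lambda),
\qquad G_\lambda\coloneqq T_X\reg(T_X)^2\succeq0 .
\]
After three preliminary estimates, we show that $\Tr(TG_\lambda)$ is close to $\caN_{2,\varphi}(\lambda)$ in Theorem~\ref{thm:var}, and that $\tilde f_\lambda$ is close to $\ql(T)f^*$ in Theorem~\ref{thm:bias}.

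\subsection{Fundamental controls}

Let $\nu_\lambda$ be the probability measure on $(0,\infty)$ with density $\lambda/(t+\lambda)^2$.
It gives mass $t/(t+\lambda)$ to $(0,t]$.
Define
\[
N=N(\lambda)\coloneqq M\int_0^\infty(C_{\mathrm{eig}}/t)^{1/\beta}\dd\nu_\lambda(t)=C_0\lambda^{-1/\beta}.
\]
The last equality comes from the substitution $t=\lambda u$, and $C_0<\infty$ because $\beta>1$.

\begin{lemma}\label{lem:dim}
Under Assumptions~\ref{as:eig} and~\ref{as:reg}, for all $\lambda>0$ and $x\in\caX$,
\[
\norm{T_\lambda^{-1/2}k_x}_\caH^2\le N,\qquad \Tr(T_\lambda^{-1}T)\le N,\qquad \Tr(T_\lambda^{-1}T_X)\le N .
\]
Moreover, $N=O(\caN_{2,\varphi}(\lambda))$ as $\lambda\to0$.
\end{lemma}

\begin{proof}
We have
\[
\norm{T_\lambda^{-1/2}k_x}_\caH^2=\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\abs{e_j(x)}^2
=\int_0^\infty\sum_{j:\lambda_j\ge t}\abs{e_j(x)}^2\dd\nu_\lambda(t)\le N .
\]
The two traces are the averages of the left side over $\mu$ and over the sample.
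By \eqref{eq:filter}, $\ql(z)\ge1/2$ for $z\ge2F_1\lambda$.
Hence $\caN_{2,\varphi}(\lambda)\ge\Phi(2F_1\lambda)/4=\Omega(\lambda^{-1/\beta})$.
\end{proof}

\subsection{Concentrations}

Let $\Delta=T_X-T$.
For a fixed $f\in L^2$, the vector $T_\lambda^{-1/2}\Delta f$ is the centered mean of $n$ independent copies of $f(x)T_\lambda^{-1/2}k_x$.
By Lemma~\ref{lem:dim},
\begin{equation}\label{eq:moment}
\E\norm{T_\lambda^{-1/2}\Delta f}_\caH^2\le\frac Nn\norm{f}_{L^2}^2 .
\end{equation}

We also use the intrinsic matrix Bernstein inequality \cite[Theorem~7.7.1]{Tropp}, applied to both signs.
Let $Y_i$ be independent centered Hermitian random matrices with $\norm{Y_i}\le B$ and $\sum_i\E Y_i^2\preceq V$, where $V\neq0$.
Then, for $\ep\ge\norm{V}^{1/2}+B/3$,
\begin{equation}\label{eq:bernstein}
\bbP\Big(\Big\|\sum_iY_i\Big\|\ge\ep\Big)\le\frac{8\Tr V}{\norm V}\exp\left(-\frac{\ep^2/2}{\norm V+B\ep/3}\right).
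\end{equation}

\begin{lemma}\label{lem:conc}
Let $\delta=\norm{T_\lambda^{-1/2}\Delta T_\lambda^{-1/2}}$.
Under Assumptions~\ref{as:eig} and~\ref{as:reg}, if $\lambda\to0$ satisfies \eqref{eq:range}, then $\delta=o_{\bbP}(1)$.
\end{lemma}

\begin{proof}
Let $u_i$ be the projection of $T_\lambda^{-1/2}k_{x_i}$ onto the span of $e_1,\dots,e_J$, so that $\norm{u_i}_\caH^2\le N$.
The matrix $S=\E u_iu_i^*$ is the restriction of $T_\lambda^{-1}T$ to this span.
Thus $\Tr S\le N$, and $1/2\le\norm S\le1$ once $\lambda\le\lambda_1$.
Apply \eqref{eq:bernstein} to $Y_i=(u_iu_i^*-S)/n$ with $B=N/n$ and $V=(N/n)S$.
As $J\to\infty$, the norm $\norm{\sum_iY_i}$ increases to $\delta$.
So for fixed $\ep\in(0,1)$ and large $n$,
\[
\bbP(\delta>\ep)\le16N\exp\left(-\frac{3n\ep^2}{8N}\right).
\]
This tends to zero because $N\to\infty$ and $N\ln N=o(n)$.
\end{proof}

By the definition of $\delta$, on the event $\{\delta\le1/2\}$ we have
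\begin{equation}\label{eq:order}
-\delta T_\lambda\preceq\Delta\preceq\delta T_\lambda,\qquad
T_\lambda\preceq2T_{X\lambda},\qquad
T_{X\lambda}^{-1}\preceq2T_\lambda^{-1}.
\end{equation}

\subsection{Divided differences}

For $z,t\in[0,\kappa^2]$, let
\[
m_t(z)=\int_0^1\ql'\big((1-u)z+ut\big)\dd u,
\qquad\text{so that}\qquad
\ql(z)-\ql(t)=m_t(z)(z-t).
\]

\begin{lemma}\label{lem:dd}
Under Assumption~\ref{as:filter},
\[
\abs{m_t(z)}\le\frac{K}{z+\lambda}\cdot\frac{\lambda}{t+\lambda},
\qquad
\abs{\partial_tm_t(z)}\le\frac{K}{z+\lambda}\cdot\frac{\lambda}{(t+\lambda)^2}.
\]
\end{lemma}

\begin{proof}
For KRR, $m_t(z)=\lambda/((z+\lambda)(t+\lambda))$, and both bounds are equalities with $K=1$.
Now consider the integrals for $m_t(z)$ and for $\partial_tm_t(z)=\int_0^1u\,\ql''((1-u)z+ut)\dd u$.
For KRR their integrands have constant sign.
For a general filter, the integrands are at most $K$ times as large in absolute value.
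\end{proof}

\subsection{The variance term}

\begin{theorem}\label{thm:var}
Under Assumptions~\ref{as:eig}--\ref{as:filter}, on the event $\{\delta\le1/2\}$,
\[
\abs{\Tr(TG_\lambda)-\caN_{2,\varphi}(\lambda)}\le(4E^2+3KE)\,\delta N .
\]
Consequently, if $\lambda\to0$ satisfies \eqref{eq:range}, then $\Var(\lambda)=(1+o_{\bbP}(1))\frac{\sigma^2}{n}\caN_{2,\varphi}(\lambda)$.
\end{theorem}

\begin{proof}
Since $0\le\ql(z)\le Ez/(z+\lambda)$, Lemma~\ref{lem:dim} and \eqref{eq:order} give
\[
\Tr\ql(T)\le EN,\qquad \Tr\ql(T_X)\le2EN .
\]
Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $T_X$, padded with zeros.
Then $\Tr(T_XG_\lambda)=\sum_j\ql(\hat\lambda_j)^2$.
As $G_\lambda\succeq0$, \eqref{eq:order} and \eqref{eq:filter} yield
\[
\Big|\Tr(TG_\lambda)-\sum_j\ql(\hat\lambda_j)^2\Big|
=\abs{\Tr(\Delta G_\lambda)}
\le2\delta\Tr(T_{X\lambda}G_\lambda)
\le2\delta E\Tr\ql(T_X)\le4E^2\delta N .
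\]
Next, $(1-\delta)T-\delta\lambda\preceq T_X\preceq(1+\delta)T+\delta\lambda$, so the min-max principle gives $\abs{\hat\lambda_j-\lambda_j}\le\delta(\lambda_j+\lambda)$ for every $j$.
By Lemma~\ref{lem:dd}, $\abs{\ql(\hat\lambda_j)-\ql(\lambda_j)}\le K\delta$.
Therefore
\[
\sum_j\abs{\ql(\hat\lambda_j)^2-\ql(\lambda_j)^2}
\le K\delta\big(\Tr\ql(T_X)+\Tr\ql(T)\big)\le3KE\,\delta N .
\]
Adding the two bounds proves the first claim.
The second follows from Lemmas~\ref{lem:dim} and~\ref{lem:conc}.
\end{proof}

\begin{corollary}\label{cor:interp}
For any filter function, $\Var(\lambda)$ is nonincreasing in $\lambda$.
Under Assumptions~\ref{as:eig}--\ref{as:filter}, if $\lambda=O(n^{-\beta})$, then $\Var(\lambda)=\Omega_{\bbP}(\sigma^2(\ln n)^{-2})$.
\end{corollary}

\begin{proof}
For $z>0$, the quantity $z\reg(z)^2=\ql(z)^2/z$ is nonincreasing in $\lambda$.
Hence so are $G_\lambda$ and $\Tr(TG_\lambda)$.
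The sequence $\lambda'=n^{-\beta}(\ln n)^{2\beta}$ eventually exceeds $\lambda$, and it satisfies \eqref{eq:range}.
By Theorem~\ref{thm:var} and Lemma~\ref{lem:dim}, $\Var(\lambda)\ge\Var(\lambda')=\Omega_{\bbP}(\sigma^2N(\lambda')/n)$, where $N(\lambda')/n=C_0(\ln n)^{-2}$.
\end{proof}

\subsection{The bias term}

For $f\in[\caH]^0$, let $P_tf=\sum_{j:\lambda_j\le t}\ang{e_j,f}_{L^2}\,e_j$ be its spectral tail.
Note that $P_tf=f$ for $t\ge\kappa^2$, and that $\norm{P_tf}_{L^2}\to0$ as $t\to0$.

\begin{theorem}\label{thm:bias}
Under Assumptions~\ref{as:eig}--\ref{as:filter} and~\ref{as:f}, for all $n$ and $\lambda\in(0,1)$,
\[
\E\left[\mathbf 1_{\{\delta\le1/2\}}\norm{\tilde f_\lambda-\ql(T)f^*}_{L^2}\right]\le2K\sqrt{\frac Nn}\;\omega(\lambda),
\qquad
\omega(\lambda)\coloneqq\int_0^\infty\norm{P_tf^*}_{L^2}\dd\nu_\lambda(t).
\]
Moreover, $\omega(\lambda)\to0$ as $\lambda\to0$.
\end{theorem}

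\begin{proof}
We claim that for each $f\in[\caH]^0$, almost surely,
\begin{equation}\label{eq:identity}
\reg(T_X)T_Xf-\reg(T)Tf
=m_{\kappa^2}(T_X)\,\Delta f-\int_0^{\kappa^2}(\partial_tm_t)(T_X)\,\Delta P_tf\dd t .
\end{equation}
For $f=e_j$, the left side is
\[
\big(\ql(T_X)-\ql(\lambda_j)\big)e_j=m_{\lambda_j}(T_X)(T_X-\lambda_j)e_j=m_{\lambda_j}(T_X)\,\Delta e_j .
\]
The right side has the same value, because $P_te_j=\mathbf 1_{\{t\ge\lambda_j\}}e_j$ and $m_{\kappa^2}-\int_{\lambda_j}^{\kappa^2}\partial_tm_t\dd t=m_{\lambda_j}$.
Both sides are linear in $f$.
For fixed $\lambda$, each has expected $\caH$-norm at most a constant times $\norm f_{L^2}$, since $\reg$, $m_t$ and $\partial_tm_t$ are uniformly bounded and $\norm{Tg}_\caH\le\E\norm{T_Xg}_\caH\le\kappa\norm g_{L^2}$ for $g\in L^2$.
So \eqref{eq:identity} extends by density to $[\caH]^0$.

Now suppose $\delta\le1/2$.
If $b$ is a real function with $\abs{b(z)}\le a/(z+\lambda)$ and $h\in\caH$, then \eqref{eq:order} gives
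\[
\norm{b(T_X)h}_{L^2}^2
\le2\ang{h,T_{X\lambda}b(T_X)^2h}_\caH
\le2a^2\ang{h,T_{X\lambda}^{-1}h}_\caH
\le4a^2\norm{T_\lambda^{-1/2}h}_\caH^2 .
\]
Apply this to both terms on the right of \eqref{eq:identity}, with $f=f^*$.
By Lemma~\ref{lem:dd}, we may take $a=K\lambda/(t+\lambda)^2$ under the integral, and $a=K\lambda/(\kappa^2+\lambda)=K\nu_\lambda([\kappa^2,\infty))$ in the first term.
The two contributions combine into
\[
\norm{\tilde f_\lambda-\ql(T)f^*}_{L^2}
\le2K\int_0^\infty\norm{T_\lambda^{-1/2}\Delta P_tf^*}_\caH\dd\nu_\lambda(t).
\]
Each $P_tf^*$ is deterministic, so taking expectations and using \eqref{eq:moment} proves the bound.
Finally, $\omega(\lambda)=\int_0^\infty\norm{P_{\lambda u}f^*}_{L^2}(1+u)^{-2}\dd u\to0$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), write $\caR=\caR_\varphi(\lambda;f^*)$ and $A=\caR^2+\frac{\sigma^2}{n}\caN_{2,\varphi}(\lambda)$.
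By Lemma~\ref{lem:dim}, $N/n=O(A)$.
The triangle inequality, Theorem~\ref{thm:bias}, Markov's inequality and Lemma~\ref{lem:conc} give
\[
\abs{\Bias(\lambda)-\caR}\le\norm{\tilde f_\lambda-\ql(T)f^*}_{L^2}=o_{\bbP}\big(\sqrt{N/n}\big)=o_{\bbP}\big(\sqrt A\big).
\]
Since $\caR\le\sqrt A$, we get $\Bias^2(\lambda)=\caR^2+o_{\bbP}(A)$.
Together with \eqref{eq:bv} and Theorem~\ref{thm:var}, this proves (a).
Part (b) follows from \eqref{eq:bv} and Corollary~\ref{cor:interp}.
\end{proof}

\begin{remark}
Smoothness of $f^*$, when available, gives a rate in Theorem~\ref{thm:bias}.
If $\sum_j\lambda_j^{-r}\abs{f_j}^2<\infty$ for some $r>0$, then $\norm{P_tf^*}_{L^2}=O(\min(t^{r/2},1))$.
Hence $\omega(\lambda)=O(\lambda^{r/2})$ for $r<2$, and $\omega(\lambda)=O(\lambda)$ for $r>2$.
\end{remark}

\section{Conclusion}

Once $T_X+\lambda$ is known to be relatively close to $T+\lambda$, the error curve of~\cite{LGSL} follows from a comparison of eigenvalues and from the identity \eqref{eq:identity}.
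Analyticity serves only to bound two derivatives of the filter, and the regression function only needs an $L^2$ expansion in the eigenfunctions.

Our proof of the exact formula does use the second derivative, so it does not cover spectral clipping or spectral cut-off.
The logarithm in \eqref{eq:range} enters only through Lemma~\ref{lem:conc}.
We do not know whether the formula holds under our assumptions whenever $\lambda\to0$ and $n^\beta\lambda\to\infty$.

\appendix

\section{A constant lower bound in the interpolating regime}\label{app:const}

\begin{proof}[Proof of Proposition~\ref{prop:const}]
Fix $\eta>0$ so small that $\lambda(n)\le(\eta n)^{-\beta}$ for large $n$.
By the monotonicity in Corollary~\ref{cor:interp}, it suffices to bound $\Var(\lambda)$ from below at $\lambda=(\eta n)^{-\beta}$.
In what follows $n$ is large, and $c,C>0$ denote constants independent of $\eta$ and $n$.

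We first bound $D\coloneqq\Tr\ql(T_X)$ from below.
Let $J=\Phi(4F_1\lambda)$, so that $c\eta n\le J\le C\eta n$.
Let $\Gamma$ be the $J\times J$ matrix with entries $\frac1n\sum_i\overline{e_j(x_i)}e_l(x_i)$.
Then $\E\Gamma=I$, and Assumption~\ref{as:reg} gives, in the Frobenius norm,
\[
\E\norm{\Gamma-I}_F^2\le\frac1n\,\E\Big(\sum_{j\le J}\abs{e_j(x)}^2\Big)^2\le\frac{MJ^2}{n}.
\]
By Markov's inequality, $\norm{\Gamma-I}_F^2\le J/8$ with probability at least $1-C\eta$.
On this event, at least $J/2$ eigenvalues of $\Gamma$ are at least $1/2$.
So the span of $e_1,\dots,e_J$ has a subspace of dimension at least $J/2$ on which
\[
\ang{f,T_Xf}_\caH=\frac1n\sum_i\abs{f(x_i)}^2\ge\frac12\norm f_{L^2}^2\ge2F_1\lambda\norm f_\caH^2 .
\]
By the min-max principle, at least $J/2$ eigenvalues of $T_X$ lie in $[2F_1\lambda,\kappa^2]$, where $\ql\ge1/2$.
Thus $D\ge J/4\ge c\lambda^{-1/\beta}$.

Next let $a=\ep\lambda$ with $\ep>0$.
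The number $D$ is the Hilbert--Schmidt inner product of $T_a^{-1/2}T_X^{1/2}$ and $T_a^{1/2}\reg(T_X)T_X^{1/2}$.
Also, $\Tr G_\lambda\le ED/\lambda$ by \eqref{eq:filter}.
The Cauchy--Schwarz inequality and Lemma~\ref{lem:dim} give
\[
D^2\le\Tr(T_a^{-1}T_X)\,\Tr(T_aG_\lambda)\le C_0(\ep\lambda)^{-1/\beta}\big(\Tr(TG_\lambda)+\ep ED\big).
\]
On the event above, it follows that $\Tr(TG_\lambda)\ge D\,(c\ep^{1/\beta}-E\ep)$.
Since $\beta>1$, the bracket is positive for a small $\ep$ independent of $\eta$ and $n$.
Hence $\Var(\lambda)\ge c\eta\sigma^2$ with probability at least $1-C\eta$.
As $\eta$ can be arbitrarily small, \eqref{eq:bv} completes the proof.
\end{proof}

\end{document}
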